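# Nearly Proximal Denoisers from Soft Jacobian Constraints: a Sharp Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for Plug-and-Play (PnP) algorithms often require the denoiser to be a proximal operator. For a gradient-step denoiser, this follows from a Hessian bound on the whole image space. Training, however, only penalizes violations of this bound on noisy images, which occupy a thin nonconvex region. We ask what such a penalty guarantees. We prove that the $L^2$ distance from any function to the convex functions, under the standard Gaussian measure, is at most $1/\sqrt2$ times the $L^2$ norm of the negative part of its Hessian. The constant is optimal in every dimension, and the inequality extends to strongly log-concave measures. Consequently, on the noisy versions of any clean image, a denoiser with a small mean-square violation is close to an exact proximal operator. The bound on the error per pixel is independent of the image size, and so is the number of Hessian tests needed to certify it. We also treat non-conservative denoisers, derive a residual bound for PnP proximal gradient descent, and show that the regularizer must in general depend on the clean image.

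## 1. Introduction

A standard way to restore an image is to minimize $\lambda f+\phi$ over $\mathbb R^n$, where $f$ measures data fidelity and $\phi$ is a regularizer. Splitting algorithms access $\phi$ through
$$\operatorname{Prox}_\phi(y)=\arg\min_z\ \tfrac12\|z-y\|^2+\phi(z).$$
PnP methods use a learned denoiser in place of this map. They inherit the guarantees of nonconvex optimization when the denoiser is itself a proximal operator.

Hurault, Leclaire and Papadakis (2022) obtain this property for the gradient-step denoiser $D=\mathrm{Id}-\nabla g$. Their Proposition 3.1 shows that $D=\operatorname{Prox}_\phi$ if the spectral norm satisfies $\|\nabla^2g\|_S\le L<1$ everywhere. They do not impose this bound exactly. Instead, they add to the training loss a multiple of
$$\mathbb E\,\max\big(\|\nabla^2g(x+\xi)\|_S,\,L\big),\qquad x\text{ a clean image},\quad \xi\sim\mathcal N(0,\sigma^2I), \tag{1}$$
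and their Table 2 reports Hessian norms on noisy test images. This leads to our question:

> If the Hessian bound nearly holds on noisy images, is the denoiser nearly a proximal operator on those images?

Being proximal is a global property: $D$ must be the gradient of a convex function. The usual proof of convexity integrates the Hessian along segments, and (1) gives almost no information there. The midpoint of two independent noisy versions of $x$ has noise level $\sigma/\sqrt2$, so it lies in a region whose probability is exponentially small in $n$. Covering arguments have the same exponential cost.

**Contributions.** We show that the answer is nevertheless positive, image by image, with no loss in the dimension. The main result is a sharp inequality for the distance to convex functions (Theorem 3.1). Its proof regularizes a convex potential by running the heat flow on the law of its gradient. We deduce a sharp bound on the distance to proximal denoisers and a certificate with dimension-free sample size (Theorem 4.1). We then cover arbitrary denoisers (Theorem 4.3) and PnP iterations whose inputs resemble noisy images (Theorem 4.4). Section 5 shows the limits of these conclusions.

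## 2. Related works

**Soft Jacobian constraints.** The penalty (1) is adapted from Pesquet et al. (2021). Later analyses of the proximal denoiser, such as Hurault et al. (2023), enlarge the admissible parameter ranges but still assume the global bound. Xu et al. (2026) allow a mismatch between the plugged denoiser and a target that is assumed to be exactly proximal. We prove that a nearby proximal denoiser exists, using only quantities defined on noisy data.

**Exactly proximal denoisers.** Moreau (1965) and Gribonval and Nikolova (2020) characterize proximal maps through convex potentials. In particular, a $\mathcal C^1$ map on $\mathbb R^n$ is the proximal operator of a possibly nonconvex function exactly when its Jacobian is everywhere symmetric positive semidefinite. Fang et al. (2024) and Pritchard and Parhi (2026) secure their guarantees through the network architecture. Theorem 4.3 is a stability estimate for the Jacobian characterization, and it does not restrict the architecture.

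**Distance to a shape constraint.** The second-order Poincaré inequality bounds the distance to *affine* functions by the full Hessian. For strongly log-concave measures, it follows from Cordero-Erausquin et al. (2004). Theorem 3.1 has the same constant but involves only the negative part of the Hessian. Müller (1999) shows, in fixed dimension, that maps whose gradients almost lie in a convex set can be truncated. Ferreira Pinto Jr. (2024) uses optimal transport to prove a dimension-free Poincaré inequality for the distance to coordinatewise monotone functions. To our knowledge, no dimension-free inequality of this kind was known for convexity.

**Optimal transport.** Our proof borrows several ideas. The log-determinant barrier for convexity constraints was studied by Carlier and Radice (2019). Its Euler–Lagrange equation is of Abreu type, and the curvature identities in Donaldson (2005) suggested our constant. Lemma A.1 is the transport argument of Cordero-Erausquin (2002), applied along the generalized geodesics of Ambrosio et al. (2008). Lemma A.2 is due to Kolesnikov (2013). Lemma A.3 is a stability estimate for Brenier potentials, a subject developed by Delalande and Mérigot (2023). The version we need is specific to the heat flow and has the optimal constant.

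## 3. Distance to convex potentials

For a symmetric matrix $A$, write $A=A_+-A_-$ for its decomposition into positive and negative parts. Then $\|A_-\|_F$ is the Frobenius distance from $A$ to the cone $\mathbb S_+$ of symmetric positive semidefinite matrices.

We denote by $\|\cdot\|_\mu$ the $L^2(\mu)$ norm, using the Euclidean norm for vectors and the Frobenius norm for matrices. The space $H^k(\mu)$ consists of the functions whose weak derivatives of order at most $k$ are in $L^2(\mu)$.

**Theorem 3.1** (Distance to convex functions, proof in Appendix A). *Let $\mu=e^{-W}dy$ be a probability measure on $\mathbb R^n$, where $W$ is $\mathcal C^\infty$, has bounded Hessian, and satisfies $\nabla^2W\succeq\sigma^{-2}I$. For every $h\in H^2(\mu)$,*
$$\inf_{u\ \mathrm{convex}}\|h-u\|_\mu\ \le\ \frac{\sigma^2}{\sqrt2}\,\big\|(\nabla^2h)_-\big\|_\mu . \tag{2}$$

The theorem applies to the law $\gamma_x=\mathcal N(x,\sigma^2I)$ of the noisy versions of any image $x$. When the prior is strongly log-concave, it also applies to the whole noisy distribution, with a larger value of $\sigma$ in (2).

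Denoisers are gradients of potentials, so we also need an estimate on gradients.

**Theorem 3.2** (Distance to gradients of convex functions, proof in Appendix B). *Let $\mathcal V$ be the set of real-analytic convex functions on $\mathbb R^n$ with bounded gradient and bounded Hessian. For every $h\in H^2(\gamma_x)$,*
$$\inf_{v\in\mathcal V}\|\nabla h-\nabla v\|_{\gamma_x}^2\ \le\ \sigma^2\,\|\nabla^2h\|_{\gamma_x}\,\big\|(\nabla^2h)_-\big\|_{\gamma_x}. \tag{3}$$

**Remark 3.3.** With $v$ affine, the Poincaré inequality gives the bound $\sigma^2\|\nabla^2h\|^2_{\gamma_x}$. Inequality (3) replaces one of its two factors by the violation of convexity. The constants in (2) and (3) are optimal for every $n$ (Section 5.1).

## 4. Consequences for denoisers and PnP methods

### 4.1 Gradient-step denoisers

Fix $L\in(0,1)$ and let
$$\mathcal D_L=\{(1-L)\,\mathrm{Id}+\nabla v:\ v\in\mathcal V\},\qquad \Delta_x(D)=\inf_{\tilde D\in\mathcal D_L}\|D-\tilde D\|_{\gamma_x}.$$
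We also define the excess $e(y)=(\|\nabla^2g(y)\|_S-L)_+$, so that the penalty (1) equals $L+\mathbb E\,e$.

**Theorem 4.1** (Soft constraints give nearly proximal denoisers, proof in Appendix C.1). *Let $g\in\mathcal C^2\cap H^2(\gamma_x)$ and $D=\mathrm{Id}-\nabla g$.*

*(i) Every $\tilde D\in\mathcal D_L$ is a diffeomorphism of $\mathbb R^n$. It equals $\operatorname{Prox}_\phi$ for a coercive real-analytic $\phi$ with $-I\prec\nabla^2\phi\preceq\frac L{1-L}I$.*

*(ii) We have*
$$\Delta_x(D)^2\le\sigma^2\,\|\nabla^2g-LI\|_{\gamma_x}\,\big\|(\nabla^2g-LI)_+\big\|_{\gamma_x}.$$
*In particular, with $\varepsilon=\|e\|_{\gamma_x}$,*
$$\frac{\Delta_x(D)^2}{n\sigma^2}\le\varepsilon\,(2L+\varepsilon). \tag{4}$$

*(iii) Suppose that $e\le B$ everywhere. Then $\varepsilon^2\le B\int e\,d\gamma_x$. Moreover, test the inequality $\|\nabla^2g\|_S\le L$ at $N$ independent samples of $\gamma_x$. For $\delta\in(0,1)$, with probability at least $1-\delta$, either one test fails or*
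$$\varepsilon\le B\sqrt{\log(1/\delta)/N}.$$

The left side of (4) is the squared error per pixel, relative to the noise variance. The right side is concave in $\varepsilon^2$, so the bound can be averaged over any distribution of clean images. If $e\le B$ and the penalty (1) equals $L+P$, the average error is at most $2L\sqrt{BP}+BP$.

**Remark 4.2.** For $L\ge1/2$, point (i) makes $\nabla\phi$ Lipschitz with constant $L/(1-L)$. This is the constant that Hurault et al. (2022) obtain under the global hypothesis. Their penalty uses $L=0.9$.

Point (ii) also shows that controlling the spectral norm is more than is needed. Suppose that $e\le B$ and that, on average, at most $r$ eigenvalues of $\nabla^2g$ exceed $L$. Then the error per pixel is at most $B(2L+B)\sqrt{r/n}$. A denoiser can therefore fail every spectral test and still be nearly proximal.

### 4.2 Non-conservative denoisers

**Theorem 4.3** (Stability of the Jacobian characterization, proof in Appendix C.2). *Let $D\in H^1(\gamma_x;\mathbb R^n)$ have Jacobian $J_D$. Then*
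$$\inf_{v\in\mathcal V}\|D-\nabla v\|_{\gamma_x}^2\le2\sigma^2\,\|J_D\|_{\gamma_x}\,\big\|\operatorname{dist}_F(J_D,\mathbb S_+)\big\|_{\gamma_x}.$$
*Each map $\nabla v$ is the proximal operator of $v^*-\frac12\|\cdot\|^2$, where $v^*$ is the convex conjugate of $v$.*

### 4.3 Residuals of PnP-PGD

PnP proximal gradient descent (PnP-PGD) iterates
$$z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=D(z_{k+1}). \tag{5}$$
The iterates are random through the observation, which determines $f$, and through the initialization. We bound their residuals when each $z_k$ is close in law to a noisy version of one image $x$. Consecutive inputs may be arbitrarily dependent, and the segment between them may leave the region seen during training.

**Theorem 4.4** (Residual bound for PnP-PGD, proof in Appendix C.3). *Let $D$ be $\Lambda$-Lipschitz. Let $f\ge0$ have an $L_f$-Lipschitz gradient, where $L_f$ is deterministic and $\kappa=1-\lambda L_f>0$. Assume that $\mathbb E f(x_1)<\infty$, and that the Wasserstein distance satisfies $W_2(\operatorname{law}(z_k),\gamma_x)\le\omega$ for all $k\ge1$. Then*
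$$\frac1K\sum_{k=1}^K\mathbb E\|x_{k+1}-x_k\|^2\le\frac{2(\Delta_x(D)+\Lambda\omega)^2}{\kappa(1-L)}+\frac{4\omega^2}{\kappa^2}+\mathcal O(1/K).$$

**Remark 4.5.** The bound is informative when $\omega$ is small compared with $\sigma\sqrt n$. This is an assumption on the inverse problem, which we do not verify here. Section 5.2 shows that some assumption on the inputs is necessary.

## 5. Examples

### 5.1 Optimality of the constants

Let $\gamma=\mathcal N(0,I)$ and $h(y)=-\frac12\|y\|^2$, so that $\|\nabla^2h\|_\gamma=\|(\nabla^2h)_-\|_\gamma=\sqrt n$.

Set $q(y)=\|y\|^2-n$. For $u\in\mathcal V$, integration by parts gives $\int uq\,d\gamma=\int\operatorname{tr}\nabla^2u\,d\gamma\ge0$. This inequality extends to every convex $u\in L^2(\gamma)$ by the approximations used in Appendix B. Since $\int hq\,d\gamma=-n$ and $\|q\|_\gamma^2=2n$, we get $\|h-u\|_\gamma\ge\sqrt{n/2}$. Thus (2) is an equality.

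For $v\in\mathcal V$, we also have
$$\|\nabla h-\nabla v\|_\gamma^2\ge n+2\int\operatorname{tr}\nabla^2v\,d\gamma\ge n,$$
so (3) is an equality too.

### 5.2 Dependence on the clean image

Consider two clean images $\pm a$ with $\|a\|=\sigma\sqrt n$. Let $\zeta$ be smooth and odd, equal to $1$ on $[1/2,\infty)$, with $0\le\zeta'\le3$. Define
$$g(y)=3\|a\|^2\int_0^{\langle a,y\rangle/\|a\|^2}\zeta(t)\,dt\ \ge0,\qquad D(y)=y-3a\,\zeta\Big(\frac{\langle a,y\rangle}{\|a\|^2}\Big).$$
Then $\|\nabla^2g\|_S\le9$ everywhere. Under each of $\gamma_a$ and $\gamma_{-a}$, the Hessian vanishes with probability at least $1-e^{-n/8}$.

**No common regularizer.** With probability at least $1-2e^{-n/8}$ over $\xi\sim\mathcal N(0,\sigma^2I)$, we have $D(a+\xi)-D(-a+\xi)=-4a$. Every proximal operator $\tilde D$ is monotone, so $\langle\tilde D(a+\xi)-\tilde D(-a+\xi),a\rangle\ge0$. On this event, the two approximation errors add up to at least $4\|a\|$. Hence
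$$\tfrac12\|D-\tilde D\|_{\gamma_a}^2+\tfrac12\|D-\tilde D\|_{\gamma_{-a}}^2\ge4n\sigma^2\big(1-2e^{-n/8}\big).$$
The regularizer in Theorem 4.1 must therefore be allowed to depend on $x$.

**No convergence from tests along the iterates.** Take $f=\frac12\|\cdot\|^2$, $\lambda=1/2$ and $x_0=2a$. In (5), $z_k$ alternates between $a$ and $-a$, and $x_k=-2z_k$. The algorithm does not converge, although $\nabla^2g=0$ at every $z_k$ and every $x_k$.

## 6. Conclusion

Penalizing the Hessian on noisy images has a global effect that does not weaken with the dimension. Around each clean image, a small mean-square violation places the denoiser near an exact proximal operator with a smooth regularizer. It does not provide one regularizer for all images, or convergence from arbitrary inputs.

We have not shown that the approximating denoiser can also be given a globally contractive residual, which Theorem 4.4 of Hurault et al. (2022) requires. That would call for a version of (2) with simultaneous upper and lower Hessian bounds, which we leave open.

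## A. Proof of Theorem 3.1

By scaling, we take $\sigma=1$. We write $\operatorname{sd}(u)=\|u-\int u\,d\mu\|_\mu$. The Poincaré inequality for $\mu$ ensures that $u\in L^2(\mu)$ whenever $\nabla u\in L^2(\mu)$.

### A.1 Standard tools

Call a probability measure *regular* if it has a positive $\mathcal C^\infty$ density on $\mathbb R^n$ and a finite second moment. We identify measures with their densities. Set $\operatorname{Ent}(\nu)=\int\nu\log\nu$, and let $\mathcal T(\nu,\rho)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\nu$ and $\rho$.

**(F1) Brenier maps** (Brenier, 1991; Cordero-Erausquin and Figalli, 2019). For regular $\nu$ and $\rho$, there is a convex $\psi$, unique up to a constant, with $(\nabla\psi)_\#\nu=\rho$. The map $\nabla\psi$ is a $\mathcal C^\infty$ diffeomorphism with inverse $\nabla\psi^*$, and
$$\mathcal T(\nu,\rho)=\int\psi\,d\nu+\int\psi^*d\rho .$$

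**(F2) Contraction theorem** (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023). If $-\nabla^2\log\nu\preceq s^{-2}I$, the Brenier map from $\nu$ to $\mu$ is $s^{-1}$-Lipschitz.

**(F3) Heat flow.** For regular $\nu$, write $\nu_t=\nu*\mathcal N(0,2tI)=e^{-V_t}$ and $\mathcal I_t=\|\nabla V_t\|_{\nu_t}^2$. Then $\nabla^2V_t\preceq(2t)^{-1}I$. The Fisher information $\mathcal I_t$ is nonincreasing and at most $n/(2t)$. If $\operatorname{Ent}(\nu)$ is finite, de Bruijn's identity gives
$$\operatorname{Ent}(\nu_\tau)=\operatorname{Ent}(\nu)-\int_0^\tau\mathcal I_t\,dt .$$

**(F4) Derivative of the transport cost** (Ambrosio et al., 2008, Theorem 8.4.7). The curve $(\nu_t)_{0\le t\le\tau}$ is absolutely continuous for $W_2$, with velocity $\nabla V_t$. For regular $\rho$, the function $t\mapsto\mathcal T(\nu_t,\rho)$ is therefore absolutely continuous. For almost every $t$, its derivative is $\int\langle\nabla\psi,\nabla V_t\rangle\,d\nu_t$, where $\nabla\psi$ is the Brenier map from $\nu_t$ to $\rho$.

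**(F5) Integration by parts.** Let $\nu=e^{-V}$ be regular, with $\nabla V\in L^2(\nu)$. Let $S\in L^2(\nu)$ be a smooth vector field whose divergence is bounded above or below. Then $\operatorname{div}S\in L^1(\nu)$ and
$$\int\operatorname{div}S\,d\nu=\int\langle S,\nabla V\rangle\,d\nu .$$
To see this, insert cutoffs that increase to $1$ and whose gradients tend uniformly to $0$, then use monotone convergence.

### A.2 Three lemmas

For $R\succ0$, let $\ell(R)=\operatorname{tr}R-n-\log\det R\ge0$.

**Lemma A.1.** *Let $\nu$ be regular, and let $\nabla\varphi$ and $\nabla\psi$ be the Brenier maps from $\nu$ to $\mu$ and to a regular $\rho$. Set $M=\nabla^2\varphi$ and $R=M^{-1/2}\,\nabla^2\psi\,M^{-1/2}$. Then*
$$\tfrac12\|\nabla\psi-\nabla\varphi\|_\nu^2+\int\ell(R)\,d\nu\le\mathrm{KL}(\rho\,|\,\mu).$$

*Proof.* The diffeomorphism $S=\nabla\psi\circ\nabla\varphi^*$ sends $\mu$ to $\rho$. Its Jacobian at $y$ is similar to $R$ evaluated at $\nabla\varphi^*(y)$, so $\operatorname{div}S>0$. The change of variables formula and the strong convexity of $W$ give
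$$\begin{aligned}\log\frac{d\rho}{d\mu}(S(y))&=W(S(y))-W(y)-\log\det R\\&\ge\tfrac12\|S(y)-y\|^2+\ell(R)+\big[\langle\nabla W(y),S(y)-y\rangle-\operatorname{div}(S-\mathrm{Id})(y)\big].\end{aligned}$$
Integrate against $\mu$. The bracket has mean zero by (F5). ∎

**Lemma A.2** (Kolesnikov). *Let $t>0$, let $\nabla\varphi$ be the Brenier map from $\nu_t$ to $\mu$, and set $M=\nabla^2\varphi$. Then $M\preceq(2t)^{-1/2}I$ and $\|M\|_{\nu_t}^2\le\mathcal I_t$.*

*Proof.* The first bound follows from (F2) and (F3).

For the second, apply Lemma A.1 to $\psi=\varphi(\cdot+re_i)$, where $e_i$ is a basis vector. Relative entropy is invariant under the diffeomorphism $\nabla\varphi$, and $\int\partial_iV_t\,d\nu_t=0$. Hence
$$\tfrac12\|\nabla\varphi(\cdot+re_i)-\nabla\varphi\|_{\nu_t}^2\le\int\big[V_t(z+re_i)-V_t(z)-r\,\partial_iV_t(z)\big]\,d\nu_t(z).$$
Divide by $r^2/2$. The integrand on the right is then at most $1/(2t)$. Letting $r\to0$, Fatou's lemma on each side and (F5) yield
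$$\|Me_i\|_{\nu_t}^2\le\int\partial_{ii}V_t\,d\nu_t=\int(\partial_iV_t)^2\,d\nu_t .$$
Sum over $i$. ∎

**Lemma A.3** (Speed of the Brenier potential along the heat flow). *Let $\nu=\nu_0$ be regular, and let $\nabla u_t$ be the Brenier map from $\mu$ to $\nu_t$. For every $\tau>0$,*
$$\operatorname{sd}(u_\tau-u_0)\le\int_0^\tau\sqrt{\mathcal I_t/2}\;dt .$$

*Proof.* Fix $\chi\in\mathcal C_c^\infty$ with $\int\chi\,d\mu=0$ and $\|\chi\|_\mu=1$. By density, it suffices to bound $\int\chi(u_\tau-u_0)\,d\mu$. For small $r>0$, the measure $\rho_r=(1+r\chi)\mu$ is regular, and
$$k_r:=\mathrm{KL}(\rho_r\,|\,\mu)=r^2/2+\mathcal O(r^3).$$

*Step 1: an estimate at a fixed time.* Fix $t>0$. Let $\nabla\varphi$ and $\nabla\psi_r$ be the Brenier maps from $\nu_t$ to $\mu$ and to $\rho_r$, with $M$ and $R$ as in Lemma A.1. By (F5),
$$X_r(t):=\int\langle\nabla\psi_r-\nabla\varphi,\nabla V_t\rangle\,d\nu_t=\int\operatorname{tr}\big((R-I)M\big)\,d\nu_t .$$
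We bound each of these two expressions by one of the two terms in Lemma A.1.

Let $0<c<\sqrt{2t}$, so that $cM\prec I$. Young's inequality applied to the first expression gives
$$cX_r(t)\le\tfrac12\|\nabla\psi_r-\nabla\varphi\|_{\nu_t}^2+\tfrac12c^2\mathcal I_t . \tag{6}$$
For the second, we use the following identity, valid for $Q\succ0$:
$$\ell(R)+\ell(Q)-\operatorname{tr}\big((R-I)(I-Q)\big)=\ell(Q^{1/2}RQ^{1/2})\ge0 .$$
Take $Q=I-cM$. Since $-s-\log(1-s)\le s^2/(2(1-s))$ on $[0,1)$, Lemma A.2 gives
$$cX_r(t)\le\int\ell(R)\,d\nu_t+\frac{c^2\mathcal I_t}{2(1-c/\sqrt{2t})}. \tag{7}$$
Adding (6) and (7) and applying Lemma A.1, we obtain
$$2cX_r(t)\le k_r+\frac{c^2\mathcal I_t}{1-c/\sqrt{2t}} .$$
The choice $c=r/\sqrt{2\mathcal I_t}$ is admissible for small $r$, and it shows that
$$\limsup_{r\to0}X_r(t)/r\le\sqrt{\mathcal I_t/2}.$$

Lemma A.1 and the Cauchy–Schwarz inequality also give $X_r(t)\le\sqrt{2k_r\mathcal I_t}$. For all small $r$ and all $t$, this implies $X_r(t)/r\le2\sqrt{n/(2t)}$, which is integrable on $(0,\tau)$. By Fatou's lemma,
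$$\limsup_{r\to0}\frac1r\int_0^\tau X_r(t)\,dt\le\int_0^\tau\sqrt{\mathcal I_t/2}\;dt . \tag{8}$$

*Step 2: duality.* By (F4),
$$\int_0^\tau X_r(t)\,dt=\big[\mathcal T(\nu_\tau,\rho_r)-\mathcal T(\nu_\tau,\mu)\big]-\big[\mathcal T(\nu,\rho_r)-\mathcal T(\nu,\mu)\big].$$
From now on, $\varphi$ and $\psi_r$ denote the potentials at time $\tau$. The Fenchel–Young inequality and (F1) give
$$\mathcal T(\nu,\rho_r)\le\int u_0^*\,d\nu+\int u_0\,d\rho_r=\mathcal T(\nu,\mu)+r\int\chi u_0\,d\mu,$$
$$\mathcal T(\nu_\tau,\mu)\le\int\psi_r\,d\nu_\tau+\int\psi_r^*\,d\mu=\mathcal T(\nu_\tau,\rho_r)-r\int\chi\psi_r^*\,d\mu .$$
Therefore
$$\int\chi\,(\psi_r^*-u_0)\,d\mu\le\frac1r\int_0^\tau X_r(t)\,dt . \tag{9}$$

By Lemma A.1, $\nabla\psi_r\to\nabla\varphi$ in $L^2(\nu_\tau)$. After adjusting additive constants, the Poincaré inequality on balls gives $\psi_r\to\varphi$ in $L^2_{\rm loc}$. By convexity, the convergence is locally uniform. Since $\varphi^*$ is finite, $\psi_r^*\to\varphi^*$ locally uniformly as well (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34).

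Finally, $\varphi^*=u_\tau$ up to a constant, and $\chi$ has compact support and mean zero. Letting $r\to0$ in (9) and using (8) proves the lemma. ∎

### A.3 Proof of the inequality

Both sides of (2) are continuous on $H^2(\mu)$. The space $\mathcal C_c^\infty$ is dense in $H^2(\mu)$, by cutoff and mollification. We may thus assume that $h\in\mathcal C_c^\infty$. Set
$$H=\nabla^2h,\qquad b=\sup\|H\|_S,\qquad\eta=\|H_-\|_\mu,\qquad d=\inf_{u\ \rm convex}\|h-u\|_\mu .$$

*Step 1: a barrier functional.* Let $\mathcal U$ be the set of strongly convex $\mathcal C^\infty$ functions $u$ with $\nabla u\in L^2(\mu)$. For $u\in\mathcal U$, the measure $\nu=(\nabla u)_\#\mu$ is regular. Two integrations by parts give
$$\int\operatorname{tr}\nabla^2u\,d\mu=\int\langle\nabla u,\nabla W\rangle\,d\mu=\int u\,\big(\|\nabla W\|^2-\operatorname{tr}\nabla^2W\big)\,d\mu\le C_\mu\operatorname{sd}(u).$$
The first equality is (F5). The second extends from $\mathcal C_c^\infty$ to $H^1(\mu)$ by density. The inequality holds because the factor multiplying $u$ is in $L^2(\mu)$ and has mean zero.

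It follows that
$$\mathcal B(u):=-\int\log\det\nabla^2u\,d\mu=\operatorname{Ent}(\nu)-\operatorname{Ent}(\mu)$$
is finite. By Jensen's inequality, $\mathcal B(u)\ge-n\log(C_\mu\operatorname{sd}(u)/n)$. For fixed $\alpha>0$, the functional
$$\mathcal J(u)=\operatorname{sd}(u-h)+\alpha\mathcal B(u)$$
therefore has a finite infimum $m$ on $\mathcal U$.

*Step 2: regularizing a near-minimizer.* Let $\tau\in(0,1)$, and choose $u\in\mathcal U$ with $\mathcal J(u)<m+\tau^2/(2\alpha)$. Apply Lemma A.3 to $\nu=(\nabla u)_\#\mu$, with $u_0=u$. By Lemma A.2, $\nabla^2u_\tau\succeq\sqrt{2\tau}\,I$, so $u_\tau\in\mathcal U$.

Set $j_t=\alpha\sqrt{2\mathcal I_t}$. Lemma A.3 and de Bruijn's identity give
$$m\le\mathcal J(u_\tau)\le\mathcal J(u)+\frac1{2\alpha}\int_0^\tau j_t(1-j_t)\,dt .$$
The function $j_t$ is nonincreasing. If $j_\tau>1+\tau$, the integral would be at most $-\tau^2$, contradicting the choice of $u$. Hence $j_\tau\le1+\tau$.

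Let $M=(\nabla^2u_\tau)^{-1}$. This is the matrix of Lemma A.2 composed with $\nabla u_\tau$, which sends $\mu$ to $\nu_\tau$. Using also $j_t(1-j_t)\le1/4$, we obtain
$$\mathcal J(u_\tau)\le m+\frac\tau\alpha,\qquad\alpha\|M\|_\mu\le\frac{1+\tau}{\sqrt2},\qquad M\preceq\frac{I}{\sqrt{2\tau}} . \tag{10}$$

*Step 3: moving towards $h$.* Set $\theta=\tau^{3/4}$ and $w=(1-\theta)u_\tau+\theta h$. Then
$$M^{1/2}\,\nabla^2w\,M^{1/2}\succeq I-\theta G,\qquad G=I+M^{1/2}H_-M^{1/2}.$$
By (10), $0\preceq\theta G\preceq\beta I$, where $\beta=\theta(1+b/\sqrt{2\tau})$ tends to $0$ with $\tau$. For small $\tau$, we thus have $w\in\mathcal U$. Since $-\log(1-s)\le s/(1-\beta)$ on $[0,\beta]$,
$$\mathcal B(w)-\mathcal B(u_\tau)\le\frac\theta{1-\beta}\int\operatorname{tr}G\,d\mu\le\frac\theta{1-\beta}\big(n+\eta\|M\|_\mu\big).$$
We also have
$$\operatorname{sd}(w-h)=(1-\theta)\operatorname{sd}(u_\tau-h)\le\operatorname{sd}(u_\tau-h)-\theta d .$$
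Combining these two bounds with (10) and $\mathcal J(w)\ge m$ yields
$$d\le\frac{\tau^{1/4}}\alpha+\frac1{1-\beta}\Big(\alpha n+\frac{(1+\tau)\eta}{\sqrt2}\Big).$$
Let $\tau\to0$, then $\alpha\to0$. This gives $d\le\eta/\sqrt2$. ∎

## B. Proof of Theorem 3.2

By translation and scaling, we work with $\gamma=\mathcal N(0,I)$. Let
$$P_tu(y)=\int u\big(e^{-t}y+\sqrt{1-e^{-2t}}\,z\big)\,d\gamma(z)$$
be the Ornstein–Uhlenbeck semigroup, and write $P_t=e^{-t\mathcal A}$. If $h=\sum_kh_k$ is the Hermite expansion of $h$, then
$$\mathcal Ah_k=kh_k,\qquad\|\nabla h\|_\gamma^2=\sum_kk\|h_k\|_\gamma^2,\qquad\|\nabla^2h\|_\gamma^2=\sum_kk(k-1)\|h_k\|_\gamma^2 .$$
Subtracting an affine function from $h$ changes neither side of (3). We may therefore assume that $h_0=h_1=0$, which gives $\|\mathcal Ah\|_\gamma\le\sqrt2\,\|\nabla^2h\|_\gamma$.

Let $\eta'>\|(\nabla^2h)_-\|_\gamma$. By Theorem 3.1, some convex $u$ satisfies $\|h-u\|_\gamma<\eta'/\sqrt2$. This function is an increasing limit of maxima of finitely many affine functions. By dominated convergence, we can thus take $u$ Lipschitz.

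For $s>0$, the function
$$v=(1+s\mathcal A)^{-1}u=\int_0^\infty e^{-r}P_{sr}u\,dr$$
is convex and Lipschitz, and $h-v=(1+s\mathcal A)^{-1}(s\mathcal Ah+h-u)$. Since $k/(1+sk)^2\le1/(4s)$,
$$\|\nabla h-\nabla v\|_\gamma^2\le\frac1{4s}\Big(\sqrt2\,s\,\|\nabla^2h\|_\gamma+\frac{\eta'}{\sqrt2}\Big)^2 .$$
The infimum of the right side over $s$ is $\eta'\|\nabla^2h\|_\gamma$. Finally, $P_tv\in\mathcal V$ for $t>0$, and $P_tv\to v$ in $H^1(\gamma)$ as $t\to0$. Letting $\eta'$ decrease to $\|(\nabla^2h)_-\|_\gamma$ proves (3). ∎

## C. Proofs of the results of Section 4

### C.1 Proof of Theorem 4.1

(i) Write $\tilde D=\nabla\tilde h$ with $\tilde h=\frac{1-L}2\|\cdot\|^2+v$. This function is real-analytic and $(1-L)$-strongly convex, so $\tilde D$ is an analytic diffeomorphism.

Set $\phi=\tilde h^*-\frac12\|\cdot\|^2$. Then $\operatorname{Prox}_\phi(y)$ minimizes $\tilde h^*-\langle y,\cdot\rangle$, so it equals $\tilde D(y)$. The identity $\nabla^2\phi\circ\tilde D=(\nabla^2\tilde h)^{-1}-I$ gives the Hessian bounds. The Fenchel–Young inequality gives $\phi(y)\ge\frac L2\|y\|^2-v(y)$. As $v$ is Lipschitz, $\phi$ is coercive.

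(ii) We have $D=(1-L)\mathrm{Id}+\nabla h$ for $h=\frac L2\|\cdot\|^2-g$. Theorem 3.2 applied to $h$ gives the first inequality. Inequality (4) follows from the pointwise bounds
$$\|(\nabla^2g-LI)_+\|_F\le\sqrt n\,e,\qquad\|\nabla^2g-LI\|_F\le\sqrt n\,(2L+e).$$

(iii) The first claim follows from $e^2\le Be$. Let $p=\gamma_x(e>0)$, so that $\varepsilon\le B\sqrt p$. If $p>\log(1/\delta)/N$, all the tests succeed with probability $(1-p)^N\le e^{-pN}<\delta$. ∎

### C.2 Proof of Theorem 4.3

We again reduce to $\gamma=\mathcal N(0,I)$. Let $\delta F=\langle y,F\rangle-\operatorname{div}F$ be the adjoint of the gradient. For vector fields in $H^1(\gamma)$, Gaussian integration by parts gives
$$\int\delta F\,\delta G\,d\gamma=\int\big[\langle F,G\rangle+\operatorname{tr}(J_FJ_G)\big]\,d\gamma . \tag{11}$$
Set $h=\mathcal A^{-1}\delta D\in H^2(\gamma)$, $H=\nabla^2h$ and $F=D-\nabla h$. Then $\delta F=0$, so $F$ is orthogonal to all gradients.

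Denote symmetric and antisymmetric parts by the superscripts $s$ and $a$. Let $\alpha=\|J_D^a\|_\gamma=\|J_F^a\|_\gamma$ and $\eta=\|(J_D^s)_-\|_\gamma$, so that
$$\|\operatorname{dist}_F(J_D,\mathbb S_+)\|_\gamma^2=\alpha^2+\eta^2 .$$

Taking $G=F$ in (11) gives $\|F\|_\gamma^2+\|J_F^s\|_\gamma^2=\alpha^2$. Since $H=J_D^s-J_F^s$, we deduce that $\|H_-\|_\gamma\le\eta+\alpha$.

Taking $G=\nabla h$ in (11) shows that $J_F$ and $H$ are orthogonal in $L^2(\gamma)$. Hence $\alpha^2+\|H\|_\gamma^2\le\|J_D\|_\gamma^2$.

Theorem 3.2 and the Cauchy–Schwarz inequality now give
$$\inf_{v\in\mathcal V}\|D-\nabla v\|_\gamma^2\le\alpha^2+\|H\|_\gamma(\eta+\alpha)\le\|J_D\|_\gamma\sqrt{\alpha^2+(\eta+\alpha)^2}\le2\|J_D\|_\gamma\sqrt{\alpha^2+\eta^2}.$$
The last assertion of the theorem holds because $\nabla v(y)$ is the unique minimizer of $v^*-\langle y,\cdot\rangle$. ∎

### C.3 Proof of Theorem 4.4

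On an enlarged probability space, choose $y_k\sim\gamma_x$ with $\mathbb E\|z_k-y_k\|^2\le\omega^2$. Set
$$s_k=x_{k+1}-x_k,\qquad\Theta_k=\lambda f(x_k)-\tfrac12\|x_k\|^2+\langle y_k,x_k\rangle .$$
The descent lemma and the relation $\lambda\nabla f(x_k)=x_k-z_{k+1}$ give
$$\Theta_{k+1}-\Theta_k\le-\frac\kappa2\|s_k\|^2+\langle y_{k+1}-z_{k+1},s_k\rangle+\langle x_k,y_{k+1}-y_k\rangle . \tag{12}$$
The expectation of the middle term is at most $\frac\kappa4\mathbb E\|s_k\|^2+\omega^2/\kappa$.

For the last term, take $\tilde D=\nabla\tilde h\in\mathcal D_L$. The variables $y_k$ and $y_{k+1}$ have the same law, so $\mathbb E\tilde h(y_{k+1})=\mathbb E\tilde h(y_k)$. Strong convexity of $\tilde h$ then gives
$$\mathbb E\langle\tilde D(y_k),y_{k+1}-y_k\rangle\le-\frac{1-L}2\,\mathbb E\|y_{k+1}-y_k\|^2 .$$
Since $x_k=D(z_k)$, the $L^2$ norm of $x_k-\tilde D(y_k)$ is at most $\Lambda\omega+\|D-\tilde D\|_{\gamma_x}$. Applying Young's inequality and taking the infimum over $\tilde D$, we get
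$$\mathbb E\langle x_k,y_{k+1}-y_k\rangle\le\frac{(\Delta_x(D)+\Lambda\omega)^2}{2(1-L)} .$$
Substituting into (12) yields
$$\frac\kappa4\,\mathbb E\|s_k\|^2\le\mathbb E\Theta_k-\mathbb E\Theta_{k+1}+\frac{(\Delta_x(D)+\Lambda\omega)^2}{2(1-L)}+\frac{\omega^2}\kappa .$$
The sequences $(y_k)$, $(z_k)$ and $(x_k)$ are bounded in $L^2$, and $f\ge0$. Thus $\mathbb E\Theta_k$ is bounded below, and $\mathbb E\Theta_1$ is finite by assumption. Summing over $k=1,\dots,K$ and dividing by $\kappa K/4$ proves the theorem. ∎
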